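\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rec}{rec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A direct proof of the optimality principle in decision-hazard-decision stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Pennanen and Perkki\"o that describes the optimum value and the optimal controls of a ``decision-hazard-decision'' problem through its Bellman equations. The expected cost of a control equals the infimum of the initial Bellman function plus the expected regrets of the individual decisions, and a bisection argument produces controls with arbitrarily small regrets. The proof needs no reformulation of the problem, no abstract dynamic programming principle and no convex analysis. The theorem therefore holds without convexity, affine dynamics or any condition on recession directions. We also prove directly the two companion results, on existence of solutions and on Markovian data.
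\end{abstract}

\noindent\textbf{Keywords.} Stochastic control, Bellman equations, verification theorem, normal integrands

\medskip
\noindent\textbf{AMS subject classification codes.} 93E20, 90C39, 28B20

\section{Introduction}

Fix a probability space $(\Omega,\F,P)$ and a filtration $(\F_t)_{t=0}^T$ in which every event of $\F_0$ has probability zero or one. The subject of this paper is the control problem
\begin{equation}\label{oc}
\begin{aligned}
&\text{minimize} && E\Big[\sum_{t=0}^{T-1}L_t(Z_t)+J(X_T)\Big]\quad\text{over }(X,U^b,U^a)\in\N,\\
&\text{subject to} && X_{t+1}=F_t(Z_t)\quad t=0,\dots,T-1\ \text{a.s.},
\end{aligned}
\end{equation}
where $Z_t:=(X_t,U^b_t,U^a_{t+1})$ and $\N$ is the space of adapted processes in $\R^N\times\R^{M^b}\times\R^{M^a}$. The costs $L_t$ and $J$ are normal integrands with integrable lower bounds, measurable with respect to $\F_{t+1}$ and $\F_T$, respectively. The mapping $F_t(z,\omega)$ is continuous in $z$ and $\F_{t+1}$-measurable in $\omega$. We speak of the \emph{convex case} when the costs are convex and
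\[
F_t(z)=D_tz+W_{t+1}
\]
for an $\F_{t+1}$-measurable matrix $D_t=[A_{t+1}\ B^b_{t+1}\ B^a_{t+1}]$ and vector $W_{t+1}$.

The control $U^b_t$ is chosen before the information $\F_{t+1}$ arrives and $U^a_{t+1}$ after it. This ``decision-hazard-decision'' structure comes from \cite{ccdmr}, which showed that the Bellman functions can be defined on the state space $\R^N$ alone. Pennanen and Perkki\"o \cite{pp25} treated the convex case under general randomness. Their main result, \cite[Theorem~1]{pp25}, recovers the optimum value and all solutions of \eqref{oc} from a solution of the Bellman equations.

The proof in \cite{pp25} is a chain of reductions. It first eliminates $U^a$ by forming
\begin{equation}\label{K}
K_{t+1}(x,u,x'):=\inf_w\{L_t(x,u,w)\mid x'=F_t(x,u,w)\}.
\end{equation}
To know that $K_{t+1}$ is normal and that the infimum is attained, it applies a closedness theorem \cite[Theorem~1.40]{pp24} under the extra assumption that
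\begin{equation}\label{extra}
\{w\mid L_t^\infty(0,0,w)\le0,\ B^a_{t+1}w=0\}\quad\text{is almost surely linear},
\end{equation}
where $L^\infty_t$ is the recession function. Two more changes of format lead to \cite[Theorem~2.106]{pp24}, an optimality principle for problems of Lagrange. Principles of that kind are specializations of the abstract one that originates in \cite{rw76,evs76}. The shortest proofs of the abstract principle that we know are those of \cite[Theorem~3]{pp12} and \cite[Theorem~4]{ppr}, whose hypotheses make all infima attained, and that of \cite[Theorem~17]{pp22}, which rests on the interchange of minimization and integration \cite[Theorem~14.60]{rw98}.

We replace the whole chain by one identity for \eqref{oc} itself, equation \eqref{id} below, and one elementary selection lemma. The state $X_{t+1}$ is computed from the controls and is never a variable of minimization. Hence \eqref{K} does not arise, and \eqref{extra}, convexity and the closedness theorem are not needed. Nor is the interchange rule, since all controls are selected in a single forward pass. The device behind the identity is classical. What we call regret is the ``discrepancy function'' of Markov control theory \cite{hm92}, and controls without regret correspond to the ``thrifty'' strategies of \cite{ds65}. The same telescoping appears as a chain of inequalities in \cite[Theorem~3]{pp12}. Our contribution is to show that, applied separately to the two decisions of each period, it gives all of \cite[Theorem~1]{pp25}.

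Section~\ref{sec:dp} states the optimality principle and the two companion theorems of \cite{pp25}. Section~\ref{sec:op} contains the entire proof of the optimality principle. Sections~\ref{sec:ops} and~\ref{sec:rest} serve only the companion theorems. No proof below uses a result of \cite{pp12,pp22,pp24,pp25}.

\section{Bellman equations in optimal control}\label{sec:dp}

Let $\G\subseteq\F$ be a $\sigma$-algebra. An extended real-valued function $h$ on $\R^n\times\Omega$ is a \emph{$\G$-normal integrand} if it is lower semicontinuous (lsc) in $x$ and $\inf_{x\in O}h(x,\cdot)$ is $\G$-measurable for each open $O\subseteq\R^n$. This is the usual definition by measurability of the epigraph, because the epigraph meets a box $O\times(a,b)$ exactly when $\inf_Oh<b$. We suppress $\omega$ and identify integrands that agree outside a null set of $\omega$'s. We call $h$ \emph{lower bounded} if $\inf h$ has an integrable minorant; such an $h$ will be taken to omit the value $-\infty$. A mapping between Euclidean spaces is \emph{$\G$-Carath\'eodory} if it is continuous in $x$ and $\G$-measurable in $\omega$.

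We use the following textbook rules; see \cite[14.28, 14.29, 14.44, 14.45, 14.47]{rw98}.
\begin{itemize}
\item[(N1)] If $h$ is $\G$-normal and $x$ is $\G$-measurable, then $h(x)$ is $\G$-measurable.
\item[(N2)] Real $\G$-Carath\'eodory functions are $\G$-normal. Among integrands omitting $-\infty$, $\G$-normality is preserved by finite sums, by countable suprema and by composition with $\G$-Carath\'eodory mappings. The last case includes fixing some arguments at $\G$-measurable values.
\item[(N3)] If $h$ is $\G$-normal and $p(x):=\inf_uh(x,u)$ is almost surely lsc, then $p$ is $\G$-normal.
\end{itemize}

A \emph{conditional expectation} $E^\G h$ of a lower bounded normal integrand $h$ is a $\G$-normal integrand with
\begin{equation}\label{ce}
(E^\G h)(x)=E[h(x)\mid\G]\quad\text{a.s.\ for each $\G$-measurable $x$}.
\end{equation}
The \emph{Bellman equations} of \eqref{oc} are $J_T=J$ and, for $t=T-1,\dots,0$,
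\begin{equation}\label{be}
\begin{aligned}
G_t&=L_t+J_{t+1}\circ F_t, &\qquad \tilde Q_t(x,u)&=\inf_{w\in\R^{M^a}}G_t(x,u,w),\\
Q_t&=E^{\F_t}\tilde Q_t, & J_t(x)&=\inf_{u\in\R^{M^b}}Q_t(x,u).
\end{aligned}
\end{equation}
These are the equations of \cite{pp25}, with names given to the intermediate functions $G_t$ and $Q_t$. A solution $(J_t,\tilde Q_t)$ is called normal, lower bounded or convex if all its members are. Following \cite{rw98}, we take the $\argmin$ of the constant $+\infty$ to be empty, so a solution of \eqref{oc} has finite cost.

The first theorem contains \cite[Theorem~1]{pp25}, which is the convex case under \eqref{extra}.

\begin{theorem}[Optimality principle]\label{op}
Let $(J_t,\tilde Q_t)$ be a lower bounded normal solution of \eqref{be}. For each $s=0,\dots,T$, the infimum of
\[
\Phi_s:=E\Big[\sum_{t=0}^{s-1}L_t(Z_t)+J_s(X_s)\Big]
\]
over adapted $(X_t,U^b_t,U^a_t)_{t=0}^s$ with $X_{t+1}=F_t(Z_t)$ a.s.\ for $t<s$ equals the optimum value of \eqref{oc}. An $(X,U^b,U^a)\in\N$ solves \eqref{oc} if and only if, almost surely and for $t=0,\dots,T-1$,
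\begin{equation}\label{opt}
\begin{aligned}
X_0&\in\argmin J_0, &\qquad U^b_t&\in\argmin Q_t(X_t,\cdot),\\
U^a_{t+1}&\in\argmin G_t(X_t,U^b_t,\cdot), & X_{t+1}&=F_t(Z_t).
\end{aligned}
\end{equation}
\end{theorem}

For an lsc convex $f:\R^n\to(-\infty,+\infty]$ with $f(\bar x)<\infty$, the \emph{recession function} is
\begin{equation}\label{rf}
f^\infty(d):=\sup_{k\in\mathbb N}\frac{f(\bar x+kd)-f(\bar x)}{k}.
\end{equation}
It does not depend on $\bar x$, and it is lsc, convex and positively homogeneous \cite[Theorem~8.5]{roc70}. For $f\equiv+\infty$, we let $f^\infty$ be $0$ at the origin and $+\infty$ elsewhere. The next statement is \cite[Theorem~2]{pp25}.

\begin{theorem}[Existence of solutions]\label{ex}
In the convex case, suppose that the processes in $\N$ with
\[
\sum_{t=0}^{T-1}L^\infty_t(Z_t)+J^\infty(X_T)\le0,\qquad X_{t+1}=D_tZ_t\quad t=0,\dots,T-1\ \text{a.s.}
\]
form a linear space. Then \eqref{be} has exactly one lower bounded convex normal solution, and the optimum value of \eqref{oc} is attained. In particular, \eqref{oc} has a solution whenever that value is finite.
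\end{theorem}

Given adapted processes $\theta$ and $\eta$, put $\cH_{t+1}:=\sigma(\theta_t,\theta_{t+1},\eta_{t+1})$ and consider the Markov property
\begin{equation}\label{markov}
E[Y\mid\F_t]=E[Y\mid\theta_t]\quad\text{for all integrable $\cH_{t+1}$-measurable $Y$}.
\end{equation}
It holds, for instance, if $\theta$ is a Markov process, $\theta,\eta_0,\dots,\eta_T$ are mutually independent and $(\theta,\eta)$ generates the filtration. The last theorem is \cite[Theorem~4]{pp25}, with the Markov hypothesis written in the form used in its proof.

\begin{theorem}[Dimensionality with respect to scenarios]\label{dim}
Suppose that, for each $t<T$, \eqref{markov} holds, $L_t$ is $\cH_{t+1}$-normal and $F_t$ is $\cH_{t+1}$-Carath\'eodory, and that $J$ is $\sigma(\theta_T)$-normal. In a lower bounded normal solution of \eqref{be}, each $J_t$ is then $\sigma(\theta_t)$-normal. If $\theta$ is deterministic, so is $J_t$.
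\end{theorem}

\begin{remark}
Our standing assumptions on the costs are implicit in \cite[Theorem~1]{pp25}; they enter through Sections~3 and~4 of that paper. Neither can be omitted. Take $T=2$, $J=0$, $F_t=0$ and an $\F_2$-measurable fair sign $\xi$ independent of $\F_1$. If $L_0=(w-\xi)^2$, which is not $\F_1$-measurable, and $L_1=0$, then $J_0=0$ but the optimum value is $1$. If $L_0=-Y$ and $L_1=(1+\xi)Y$ with $Y\ge0$ $\F_1$-measurable and not integrable, then \eqref{be} has a nonnegative solution with $J_0=0$, but the total cost $\xi Y$ has no expectation. Likewise, Theorem~\ref{dim} needs the link to the filtration in \eqref{markov}: if $\theta$ is constant and $L_1=\eta_2$ is a random sign already known at time $1$, then $J_1=\eta_2$ is random.
\end{remark}

\begin{remark}
Theorem~\ref{op} covers convex problems for which the reduction \eqref{K} fails. Let $T=1$, $F_0(x,u,w)=w_1$ and $J(x)=(x-1)^2$, and let $L_0$ be the indicator function of $\{w\in\R^2\mid w_1>0,\ w_1w_2\ge1\}$. Then $\tilde Q_0=J_0=0$ solves \eqref{be}, while $K_1$ is the indicator function of $\{x'>0\}$, which is not lsc.
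\end{remark}

\section{Proof of Theorem~\ref{op}}\label{sec:op}

The only tool is the following case of the selection theorem of Kuratowski and Ryll-Nardzewski \cite{krn65}. Its last claim, a Castaing representation \cite[Theorem~14.5]{rw98}, is not needed until Section~\ref{sec:ops}.

\begin{lemma}\label{sel}
Let $h$ be $\G$-normal, let $\alpha$ be an extended real-valued $\G$-measurable variable and put $S:=\{u\in\R^n\mid h(u)\le\alpha\}$. There is a $\G$-measurable $u$ that belongs to $S$ whenever $S\ne\emptyset$. There is also a sequence of such variables whose values are dense in $S$.
\end{lemma}

\begin{proof}
Let $C$ be a closed cube and $C_j$ its open $1/j$-neighborhood. By compactness and lower semicontinuity, $\min_Ch=\sup_j\inf_{C_j}h$, so the event $\{S\cap C\neq\emptyset\}=\{\min_Ch\le\alpha\}$ lies in $\G$. Enumerate the closed dyadic cubes. If $S=\emptyset$, put $u=0$. Otherwise take the first unit cube that meets $S$, then the first of its $2^n$ subcubes of half the side that meets $S$, and so on. The centers are $\G$-measurable and converge to a point $u$ of the closed set $S$. For the sequence, let $C$ range over the dyadic cubes and start the bisection from $C$ whenever $C$ meets $S$.
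\end{proof}

\begin{proof}[Proof of Theorem~\ref{op}]
By definition, $Q_t$ is $\F_t$-normal. Hence $J_t$ is $\F_t$-normal by (N3) and $G_t$ is $\F_{t+1}$-normal by (N2). In particular, $v:=\inf J_0$ is a constant in $(-\infty,+\infty]$. All integrands in \eqref{be} are lower bounded, since $Q_t\ge J_t$ and $G_t\ge\tilde Q_t$. The expectations below are therefore additive, with values in $(-\infty,+\infty]$.

Given an adapted process that satisfies the system equations up to time $s$, define the \emph{regrets} $\delta_0,\delta^b_t,\delta^a_{t+1}\in[0,+\infty]$, $t<s$, by
\begin{align*}
J_0(X_0)&=v+\delta_0,\\
Q_t(X_t,U^b_t)&=J_t(X_t)+\delta^b_t,\\
G_t(Z_t)&=\tilde Q_t(X_t,U^b_t)+\delta^a_{t+1}.
\end{align*}
Each regret is the amount by which a decision misses its infimum, and we set it to zero where that infimum is $+\infty$. By \eqref{ce}, $\tilde Q_t(X_t,U^b_t)$ and $Q_t(X_t,U^b_t)$ have the same expectation, so
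\[
E[L_t(Z_t)+J_{t+1}(X_{t+1})]=E[G_t(Z_t)]=E[J_t(X_t)]+E[\delta^b_t+\delta^a_{t+1}].
\]
Adding $E\sum_{r<t}L_r(Z_r)$ gives $\Phi_{t+1}=\Phi_t+E[\delta^b_t+\delta^a_{t+1}]$. Thus
\begin{equation}\label{id}
\Phi_s=v+E\Big[\delta_0+\sum_{t=0}^{s-1}(\delta^b_t+\delta^a_{t+1})\Big].
\end{equation}

Let $\varepsilon>0$. Going forward in time, choose $X_0$, $U^b_t$ and $U^a_{t+1}$ by Lemma~\ref{sel} with $\alpha=\inf h+\varepsilon$ and with $(h,\G)$ equal to
\[
(J_0,\F_0),\qquad(Q_t(X_t,\cdot),\F_t),\qquad(G_t(X_t,U^b_t,\cdot),\F_{t+1}),
\]
respectively, and put $X_{t+1}=F_t(Z_t)$. With the unused components $U^a_0$ and $U^b_T$ set to zero, this is an adapted process whose regrets are at most $\varepsilon$. By \eqref{id}, $v\le\inf\Phi_s\le v+(2s+1)\varepsilon$. Hence $\inf\Phi_s=v$ for every $s$, and the case $s=T$ is \eqref{oc}.

By \eqref{id} again, an adapted process satisfying the system equations solves \eqref{oc} if and only if $v<\infty$ and all its regrets vanish almost surely. Conditions \eqref{opt} imply both. Conversely, if both hold, each decision attains its infimum. These infima are finite, because $\Phi_s=v<\infty$ for all $s$ makes every $L_t(Z_t)$ and $J_t(X_t)$ integrable. This gives \eqref{opt}.
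\end{proof}

\section{Operations on convex normal integrands}\label{sec:ops}

This section follows recession directions through the operations in \eqref{be}. The plan is that of \cite[Lemmas~2, 5 and~6]{pp12}. We keep track of cones only, so Fatou's lemma can replace the formula $(E^\G h)^\infty=E^\G(h^\infty)$ used there, and no process of finite cost is required.

For an lsc convex $f:\R^n\to(-\infty,+\infty]$, let $\rec f$ be the closed convex cone $\{d\mid f^\infty(d)\le0\}$. It is $\{0\}$ if $f\equiv+\infty$. Otherwise, by \eqref{rf}, it consists of the $d$ with $f(x+d)\le f(x)$ for all $x$. We use the standard criterion
\begin{equation}\label{crit}
\sup_kf(x_k)<\infty,\quad0<\lambda_k\to0,\quad\lambda_kx_k\to d\quad\Longrightarrow\quad d\in\rec f,
\end{equation}
which holds because $f(x+d)\le\liminf_kf((1-\lambda_k)x+\lambda_kx_k)\le f(x)$. In particular, $d\in\rec f$ as soon as $\liminf_kf(x+kd)<\infty$ for one $x$.

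If $h$ is a lower bounded convex $\G$-normal integrand, Lemma~\ref{sel} gives a $\G$-measurable $\bar x$ with $h(\bar x)<\infty$ on $\{\inf h<\infty\}$. Thus $h^\infty$ is $\G$-normal by \eqref{rf} and (N2). The scenariowise part of the next lemma is a case of \cite[Theorem~9.2]{roc70}.

\begin{lemma}[Minimization]\label{min}
Let $h(x,u)$ be a lower bounded convex $\G$-normal integrand such that the $\G$-measurable $e$ with $(0,e)\in\rec h$ a.s.\ form a linear space. Then $p(x):=\inf_uh(x,u)$ is a lower bounded convex $\G$-normal integrand and, almost surely, the infimum is attained for all $x$. A $\G$-measurable $d$ lies in $\rec p$ a.s.\ if and only if $(d,e)\in\rec h$ a.s.\ for some $\G$-measurable $e$.
\end{lemma}

\begin{proof}
By Lemma~\ref{sel}, the closed convex cone $V:=\{e\mid h^\infty(0,e)\le0\}$ has a dense sequence of $\G$-measurable selections. Their negatives lie in $V$ almost surely, so $V$ is almost surely a subspace. Fix such an $\omega$, and assume $h\not\equiv+\infty$, the other case being trivial. Since $h$ is constant along $\{0\}\times V$, we may restrict $u$ to $V^\perp$. For each $c\in\R$ there is a $\rho$ with
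\begin{equation}\label{growth}
h(x,u)\le c,\ u\in V^\perp\quad\Longrightarrow\quad|u|\le\rho(1+|x|).
\end{equation}
Otherwise there would be such points with $|u_k|>k(1+|x_k|)$. Then $(x_k,u_k)/|u_k|$ would cluster at some $(0,e)$ with $e\in V^\perp$ and $|e|=1$, while \eqref{crit} gives $e\in V$.

Suppose $x_k\to x$ and $p(x_k)\le c<\infty$. Choose $u_k\in V^\perp$ with $h(x_k,u_k)\le c+1/k$. By \eqref{growth}, $(u_k)$ has a cluster point $u$, and $h(x,u)\le c$. Hence $p$ is lsc and, taking $x_k=x$, the infimum is attained. Normality follows from (N3), and $p$ inherits convexity and the lower bound from $h$.

If $(d,e)\in\rec h$, then $p(x+d)\le p(x)$ for all $x$, so $d\in\rec p$. Conversely, let $d\in\rec p$ and $p(x)<\infty$. Choose $u_k\in V^\perp$ with $h(x+kd,u_k)\le p(x)$. By \eqref{growth}, $u_k/k$ has a cluster point $e$, and $(d,e)\in\rec h$ by \eqref{crit}. For $\G$-measurable $d$, Lemma~\ref{sel} applied to $h^\infty(d,\cdot)$ with $\alpha=0$ selects such an $e$ measurably.
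\end{proof}

Parts (a) and (b) of the next lemma are known, and we prove them by the usual Lipschitz approximation; see \cite{bis73} and \cite[Theorems~8 and~11]{pp22}.

\begin{lemma}[Conditional expectation]\label{exp}
Let $h$ be a lower bounded normal integrand.
\begin{itemize}
\item[(a)] The integrand $g:=E^\G h$ exists, is unique and is lower bounded. It is convex if $h$ is.
\item[(b)] If $h$ is $\cH$-normal and $\G'\subseteq\G$ satisfies $E[Y\mid\G]=E[Y\mid\G']$ for all integrable $\cH$-measurable $Y$, then $g$ is $\G'$-normal.
\item[(c)] If $h$ is convex, a $\G$-measurable $d$ lies in $\rec g$ a.s.\ if and only if $d\in\rec h$ a.s.\ and $d=0$ a.s.\ on $\{g\equiv+\infty\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Subtracting the integrable variable $m:=\min\{\inf h,0\}$, we may assume $h\ge0$. The bounded $k$-Lipschitz functions
\[
h_k(x):=\min\big\{k,\ \inf_y[h(y)+k|x-y|]\big\}
\]
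increase to $h$. For $q\in\mathbb Q^n$, let $g_k(q)$ be a version of $E[h_k(q)\mid\G]$. Outside a null set in $\G$, these are nonnegative and $k$-Lipschitz in $q$. Put $g_k=0$ on that set and extend to $\R^n$ by continuity. The identity $g_k(x)=E[h_k(x)\mid\G]$ holds for $\mathbb Q^n$-valued $\G$-measurable $x$ and, by uniform approximation, for all $\G$-measurable $x$. By (N2) and monotone convergence, $g:=\sup_kg_k\ge0$ is $\G$-normal and satisfies \eqref{ce}. In case (b), $m$ and $h_k(q)$ are $\cH$-measurable, so all versions and the null set can be taken $\G'$-measurable. This proves (b).

If two $\G$-normal integrands satisfy $f_1(x)\le f_2(x)$ a.s.\ for each $\G$-measurable $x$, then $f_1\le f_2$ outside a single null set. Indeed, for rational $\alpha$, the dense sequence in $\{f_2\le\alpha\}$ from Lemma~\ref{sel} lies almost surely in the closed set $\{f_1\le\alpha\}$. This gives uniqueness. If $h$ is convex, it applies to $g(\frac{x+y}2)$ and $\frac12g(x)+\frac12g(y)$, and an lsc midpoint convex function is convex. This proves (a).

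Both conditions in (c) force $d=0$ outside $\Gamma:=\{\inf g<\infty\}$, and every recession cone contains $0$, so only $\Gamma$ matters. Take a $\G$-measurable $x$ with $g(x)<\infty$ on $\Gamma$. If $d\in\rec h$ a.s., then $g(x+kd)\le g(x)$ a.s.\ for all $k$ by \eqref{ce}, so $d\in\rec g$ a.s.\ on $\Gamma$. If $d\in\rec g$ a.s., the conditional Fatou lemma gives
\[
E[\liminf_kh(x+kd)\mid\G]\le\liminf_kg(x+kd)\le g(x).
\]
Thus $\liminf_kh(x+kd)<\infty$ a.s.\ on $\Gamma$, and $d\in\rec h$ there by \eqref{crit}.
\end{proof}

\section{Proofs of Theorems~\ref{ex} and~\ref{dim}}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{ex}]
Let $h$ be one of $J_t$, $Q_t$, $\tilde Q_t$, $G_t$, once it has been constructed, and let $y$ stand for its argument $X_t$, $(X_t,U^b_t)$, $(X_t,U^b_t)$, $Z_t$, respectively. Denote by $\cL(h)$ the set of adapted $(Z_0,\dots,Z_{t-1},y)$ such that, almost surely,
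\[
y\in\rec h,\qquad Z_r\in\rec L_r\ \text{ and }\ X_{r+1}=D_rZ_r\quad\text{for }r<t.
\]
Functions that are bounded below have nonnegative recession functions, so the hypothesis says that $\cL(J_T)$ is linear. Suppose that $J_{t+1}$ is a lower bounded convex $\F_{t+1}$-normal integrand with $\cL(J_{t+1})$ linear. We go through the four equations of \eqref{be}. Each yields a lower bounded convex normal integrand and changes $\cL$ only by imposing a linear constraint or deleting a component, so linearity persists.
\begin{enumerate}
\item The integrand $G_t$ is $\F_{t+1}$-normal by (N2). Where $G_t\not\equiv+\infty$, we have $z\in\rec G_t$ if and only if $z\in\rec L_t$ and $D_tz\in\rec J_{t+1}$. Sufficiency is clear. Necessity follows from \eqref{crit}: both summands of $G_t$ are bounded below, so both are bounded above on any ray on which $G_t$ is. Thus $\cL(G_t)$ comes from $\cL(J_{t+1})$ by imposing $Z_t=0$ on $\{G_t\equiv+\infty\}$ and deleting $X_{t+1}$.
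\item Setting all components but $U^a_{t+1}$ to zero in $\cL(G_t)$ shows that Lemma~\ref{min} applies to $G_t$ with $\G=\F_{t+1}$. It yields $\tilde Q_t$, and $\cL(\tilde Q_t)$ comes from $\cL(G_t)$ by deleting $U^a_{t+1}$.
\item Lemma~\ref{exp} yields $Q_t$, and $\cL(Q_t)$ comes from $\cL(\tilde Q_t)$ by imposing $(X_t,U^b_t)=0$ on $\{Q_t\equiv+\infty\}$.
\item Setting all components but $U^b_t$ to zero in $\cL(Q_t)$ shows that Lemma~\ref{min} applies to $Q_t$ with $\G=\F_t$. It yields an $\F_t$-normal $J_t$, and $\cL(J_t)$ comes from $\cL(Q_t)$ by deleting $U^b_t$.
\end{enumerate}
By backward induction, \eqref{be} has a lower bounded convex normal solution, which is unique by Lemma~\ref{exp}(a). Since $\cL(J_0)$ is linear, Lemma~\ref{min} with no parameter $x$ shows that $\inf J_0$ is attained, as are the infima in steps 2 and~4. The forward pass in the proof of Theorem~\ref{op} therefore works with $\varepsilon=0$, and \eqref{id} gives $\Phi_T=v$.
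\end{proof}

\begin{proof}[Proof of Theorem~\ref{dim}]
The claim for $J_T=J$ is assumed. If $J_{t+1}$ is $\sigma(\theta_{t+1})$-normal, then $G_t$ and $\tilde Q_t$ are $\cH_{t+1}$-normal by (N2) and (N3). By \eqref{markov} and Lemma~\ref{exp}(b), $Q_t$ is $\sigma(\theta_t)$-normal, and so is $J_t$ by (N3).
\end{proof}

\begin{thebibliography}{99}

\bibitem{bis73}
J.-M. Bismut.
\newblock Int\'egrales convexes et probabilit\'es.
\newblock {\em J. Math. Anal. Appl.}, 42:639--673, 1973.

\bibitem{ccdmr}
P.~Carpentier, J.-P. Chancelier, M.~De~Lara, T.~Martin, and T.~Rigaut.
\newblock Time block decomposition of multistage stochastic optimization problems.
\newblock {\em J. Convex Anal.}, 30(2):627--658, 2023.

\bibitem{ds65}
L.~E. Dubins and L.~J. Savage.
\newblock {\em How to Gamble If You Must: Inequalities for Stochastic Processes}.
\newblock McGraw-Hill, New York, 1965.

\bibitem{evs76}
I.~V. Evstigneev.
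\newblock Measurable selection and dynamic programming.
\newblock {\em Math. Oper. Res.}, 1(3):267--272, 1976.

\bibitem{hm92}
O.~Hern\'andez-Lerma and M.~Mu\~noz de Ozak.
\newblock Discrete-time Markov control processes with discounted unbounded costs: optimality criteria.
\newblock {\em Kybernetika}, 28(3):191--212, 1992.

\bibitem{krn65}
K.~Kuratowski and C.~Ryll-Nardzewski.
\newblock A general theorem on selectors.
\newblock {\em Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 13:397--403, 1965.

\bibitem{pp12}
T.~Pennanen and A.-P. Perkki\"o.
\newblock Stochastic programs without duality gaps.
\newblock {\em Math. Program.}, 136:91--110, 2012. Numbering as in arXiv:1105.0934.

\bibitem{pp22}
T.~Pennanen and A.-P. Perkki\"o.
\newblock Dynamic programming in convex stochastic optimization.
\newblock arXiv:2203.17107, 2022.

\bibitem{pp24}
T.~Pennanen and A.-P. Perkki\"o.
\newblock {\em Convex Stochastic Optimization}.
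\newblock Springer, Cham, 2024. Results cited as quoted in \cite{pp25}.

\bibitem{pp25}
T.~Pennanen and A.-P. Perkki\"o.
\newblock Dynamic programming and dimensionality in convex stochastic optimization and control.
\newblock arXiv:2505.12787, 2025.

\bibitem{ppr}
T.~Pennanen, A.-P. Perkki\"o, and M.~R\'asonyi.
\newblock Non-convex dynamic programming and optimal investment.
\newblock arXiv:1504.01903, 2015.

\bibitem{roc70}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, Princeton, 1970.

\bibitem{rw76}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock Nonanticipativity and $L^1$-martingales in stochastic optimization problems.
\newblock {\em Math. Programming Stud.}, 6:170--187, 1976.

\bibitem{rw98}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer, Berlin, 1998.

\end{thebibliography}

\end{document}
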